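# Worst-Case Throughput of the Local-Exchange-of-Observation Strategy in Connected Multi-Robot Networks with Switching Topology

Claude

*Autonomous unpublished manuscript*

**Abstract**— Under the local-exchange-of-observation (LEO) strategy, each of $N$ robots makes one observation per step and forwards only the latest observation it knows from every robot. On a fixed connected graph, each robot receives $N-1$ new observations per step. We determine, up to absolute constants, how low this throughput can fall when the graph switches but is undirected and connected at every step. If the graph may switch at every step and has maximum degree $\Delta$, the worst case for a robot is $\Theta(\log N/\log\Delta)$. If each graph is held for at least $K\ge2$ steps, it is $\Theta(\min\{N,K+\log N\})$, whatever the degree. A periodic sequence of serial topologies holds all robots simultaneously to $O(K+\log N)$. For a static target with finitely many possible positions and uniformly informative binary sensors, the same orders govern the learning rate of the distributed Bayesian filter.

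## I. INTRODUCTION

A robot team can locate a target without a fusion center by sharing observations and running a Bayesian filter on every robot. The LEO strategy [1], also known as the latest-in-and-full-out protocol [2], keeps the messages short by storing one observation per robot. On a fixed connected graph nothing is lost, because each observation arrives with a delay equal to the graph distance. When the topology switches, a newer observation can overtake an older one and erase it. Remark 5 of [1] suggests that the filter still works if switching is slow, or if some percentage of the observations gets through. How many are certain to get through?

Several lines of work come close to this question. Liu et al. [3] handle changing topologies by forwarding observation histories, which avoids the loss at the price of longer messages. The age-of-information literature keeps the latest-only rule and studies the age of the stored observation under random communication. For example, Yates [4] computes average ages in gossip networks, and Maranzatto and Michelen [5] express the age through first-passage percolation.

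Worst-case switching is studied in distributed computing. Kuhn et al. [6] show that a flooded message reaches everyone within $N-1$ steps if the graph is connected at every step, and Michail et al. [7] extend this analysis of causal influence. The flooding bound guarantees that a robot receives, on average, one new observation per step from the whole network. We know of no stronger general guarantee. In the language of temporal graphs, the observations delivered by LEO correspond to the *minimal trips* that Léo et al. [8] use to analyze empirical networks. Our question asks how few minimal trips an always-connected network can have.

This study establishes the following properties of LEO on undirected networks that are connected at every step.

1. With maximum degree $\Delta$, every robot receives at least $\ln N/(1+\ln(\Delta+1))$ new observations per step in the long run. For $\Delta\ge5$, a given robot can be held to $\lceil\ln N/\ln(\Delta-3)\rceil$.
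2. If each graph is held for at least $K\ge2$ steps, the worst case has order $\min\{N,K+\log N\}$ for every degree bound.
3. For every $K\ge1$, periodically reordering a line of robots holds all of them to $O(K+\log N)$.

In particular, a fixed percentage of the observations is guaranteed only if each graph is held for $\Omega(N)$ steps.

Two ingredients have antecedents. The binomial trade-off in Lemma 1 resembles the one found by Bentley and Saxe [9] for dynamic data structures. The construction in Section III-B builds on the star with a rotating center of Avin et al. [10].

## II. PROBLEM FORMULATION

Let $V$ be a set of $N\ge3$ robots. Each robot makes one observation at each time $t=0,1,2,\dots$ Step $t$ leads from time $t-1$ to time $t$.

### A. Probabilistic Model of Binary Sensor

A static target occupies a position $x^*$ in a finite set $X$ with $|X|\ge2$. Given a target at $x$, the observations are independent bits. Robot $j$ reports a detection at time $t$ with a known probability $p^j_t(x)\in[\varepsilon,1-\varepsilon]$, where $\varepsilon>0$.

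The sensors are *uniformly informative* if there are constants $0<\kappa_1\le\kappa_2$ such that

$$\kappa_1\le \mathrm{KL}\big(\mathrm{Ber}(p^j_t(x^*))\,\|\,\mathrm{Ber}(p^j_t(x))\big)\le\kappa_2\qquad\text{for all } j,\ t,\ x\ne x^*. \tag{1}$$

Only Theorem 4 uses the sensor model.

### B. Graphical Model of Switching Topology

A *schedule* is a sequence $G_1,G_2,\dots$ of connected undirected graphs on $V$, where $G_t$ is used in step $t$. It has *degree* $\Delta$, with $2\le\Delta\le N-1$, if no robot ever has more than $\Delta$ neighbors.

A *run* is a maximal interval of steps with the same graph. The schedule has *dwell time* $K$ if every run has length at least $K$. In a finite schedule, the first and last runs are exempt. The serial topology, a path through all robots, is called a *line*.

### C. Distributed Bayesian Filter

Robot $v$ starts from a prior that is positive on $X$. It applies Bayes' formula once to each observation that it makes or receives. Its posterior at time $T$ is denoted by $\pi^v_T$.

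## III. LOCAL EXCHANGE OF OBSERVATION UNDER SWITCHING TOPOLOGY

Let $\tau_j(v,t)$ be the timestamp of the observation of robot $j$ stored by robot $v$ at time $t$, with $-1$ denoting an empty entry. Under LEO, $\tau_j(j,t)=t$. For $v\ne j$, we have $\tau_j(v,0)=-1$ and

$$\tau_j(v,t)=\max\{\tau_j(u,t-1):\ u=v\text{ or }uv\in G_t\}. \tag{2}$$

When the source $j$ is fixed, we omit the subscript and name each observation by its timestamp. Robot $v$ *holds* $s$ at time $t$ if $\tau(v,t)=s$. Observation $s$ is *delivered* to $v\ne j$ in step $t$ if $\tau(v,t-1)<\tau(v,t)=s$.

Over steps $1,\dots,T$, let $\mathrm{In}_v(T)$ count the deliveries to $v$ from all sources, and let $\mathrm{Out}_j(T)$ count the deliveries from source $j$ to all robots. The *throughput* of $v$ and its worst case are

$$r_v=\liminf_{T\to\infty}\frac{\mathrm{In}_v(T)}{T},\qquad R(N,\Delta,K)=\inf r_v .$$

The infimum ranges over all robots and all schedules of degree $\Delta$ and dwell time $K$. On a fixed graph, $r_v=N-1$ [1].

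A *journey* from $(u,s)$ to $(v,t)$ is a sequence $u=v_s,v_{s+1},\dots,v_t=v$ in which $v_{i-1}$ and $v_i$ are equal or adjacent in $G_i$. The following flooding bound is standard [6].

**Proposition 1:** Fix $j$ and put $A_s(t)=\{v:\tau(v,t)\ge s\}$ for $0\le s\le t$. Then $v\in A_s(t)$ if and only if there is a journey from $(j,s)$ to $(v,t)$. Moreover, $|A_s(t)|\ge\min\{N,t-s+1\}$.

*Proof:* We have $A_s(s)=\{j\}$. By (2), $A_s(t)$ consists of $A_s(t-1)$ and its neighbors in $G_t$. Since $G_t$ is connected, the set grows in every step until it equals $V$. ∎

**Proposition 2:** The count $\mathrm{In}_v(T)$ for $G_1,\dots,G_T$ equals the count $\mathrm{Out}_v(T)$ for the reversed schedule $G_T,\dots,G_1$.

*Proof:* By Proposition 1, observation $s$ of $j$ is delivered to $v$ in step $t$ exactly when the time interval $[s,t]$ carries a journey from $j$ to $v$, while neither $[s+1,t]$ nor $[s,t-1]$ does. Reading journeys backward turns this into the same condition for the interval $[T-t,T-s]$, from $v$ to $j$, in the reversed schedule. ∎

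We now define two schedules under which LEO erases almost all observations.

### A. Schedule of Lines

Number the robots $0,\dots,N-1$, fix $K\ge1$, and put $P_\ell=5K\cdot3^\ell$ for $\ell\ge0$.

A *block* of level $\ell$ is an interval $[y,y+P]\subseteq[0,N-1]$ with $P=P_\ell$ and $y\equiv P\pmod{3P}$. It is therefore the middle third between two consecutive multiples of $3P$. Its *gates* are $g=y+K$ and $g'=y+P-K$. Its *core* consists of the robots strictly between the gates.

Blocks of the same level are disjoint. A level-$\ell$ block is at distance at least $P_\ell$ from the endpoints of every larger block. Hence distinct blocks share no endpoint, and two blocks are either disjoint or one lies in the core of the other.

A block of length $P$ is *flipped* in step $t$ if $t_0-K<t\le t_0+K$ for some multiple $t_0$ of $P$. To form $G_t$, start from the line $0,1,\dots,N-1$. For every flipped block, replace the edges $\{g,g+1\}$ and $\{g'-1,g'\}$ by the *chords*

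$$\{g,\,g'-1\}\quad\text{and}\quad\{g+1,\,g'\}.$$

Performed from the largest block to the smallest, each replacement reverses one contiguous segment, so $G_t$ is a line. The graph switches only at times congruent to $\pm K$ modulo $5K$, so the schedule has dwell time $K$. At all times, the only outside neighbors of a core are its gates.

### B. Schedule of Shells

Let $\Delta\ge5$ and $B=\Delta-3$, and fix a robot $j$. Shell 0 is $\{j\}$, with size $n_0=1$ and *outlet* $j$. Divide the other robots into shells $1,\dots,k$ of sizes $n_\ell=B^\ell$ for $\ell<k$ and $1\le n_k\le B^k$. Then $k\le\lceil\log_BN\rceil$.

Number the robots of shell $\ell\ge1$ modulo $n_\ell$. Robot 0 is the outlet of the shell, and robot $t\bmod n_\ell$ is its *hub* in step $t$. For a robot $u$ of the shell, let $\eta(u,t)$ be the largest integer $t'\le t$ with $t'\equiv u\pmod{n_\ell}$. Form $G_t$ by doing the following in each shell $\ell\ge1$:

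1. Group the robots other than the hub by the value of $\lfloor(\eta(u,t)-1)/n_{\ell-1}\rfloor$.
2. Connect each group by a path, in the order of its numbers, and join the first robot of the path to the hub.
3. Join the hub to the outlet of shell $\ell-1$.

The values of $\eta$ in a shell are at most $Bn_{\ell-1}$ consecutive integers, so there are at most $B+1$ groups. A hub therefore has degree at most $B+3=\Delta$, and every other robot has degree at most 3. Each $G_t$ is connected, and the schedule is periodic.

## IV. PROOF OF WORST-CASE THROUGHPUT AND LEARNING RATE

### A. Proof for arbitrary schedules

Fix a source $j$ and a schedule of $T\ge N$ steps. For the observations of $j$, define:

- $w_s$, the number of deliveries of observation $s$;
- $d_t$, the number of deliveries in step $t$;
- $\lambda_s$, the number of times $t\in(s,T]$ at which some robot holds $s$;
- $L_t$, the number of distinct observations $s$ with $0\le s<t$ that are held at time $t$.

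Put

$$W=\mathrm{Out}_j(T)=\sum_s w_s=\sum_t d_t,\qquad \Lambda=\sum_s\lambda_s=\sum_{t=1}^TL_t .$$

Lemma 1 shows that $W$ and $\Lambda$ cannot both be small. Lemma 2 shows that keeping many observations alive forces deliveries.

**Lemma 1:** We have

$$N^{T-N+2}\le\prod_{s=0}^{T-1}\binom{w_s+\lambda_s}{w_s}. \tag{3}$$

Consequently, for every $D>0$,

$$(T-N+2)\ln N\le W\ln(D+1)+\Lambda/D. \tag{4}$$

*Proof:* Let $N-1\le t\le T$. By Proposition 1, $A_0(t)=V$. Also $A_t(t)=\{j\}$, so

$$N=\prod_{s=0}^{t-1}\frac{|A_s(t)|}{|A_{s+1}(t)|}.$$

If no robot holds $s$ at time $t$, the factor for $s$ equals 1. Otherwise $A_{s+1}(t)\ne V$, and Proposition 1 gives $|A_{s+1}(t)|\ge t-s$. At most $w_s$ robots hold $s$, so

$$N\le\prod_{s<t\text{ held at time }t}\Big(1+\frac{w_s}{t-s}\Big).$$

Multiply these inequalities over $t$. Include also the corresponding factors for $t<N-1$, which are at least 1.

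An observation that nobody holds never reappears. Thus, after time $s$, observation $s$ is held exactly at the times $s+1,\dots,s+\lambda_s$. Its factors multiply to

$$\prod_{a=1}^{\lambda_s}\Big(1+\frac{w_s}{a}\Big)=\binom{w_s+\lambda_s}{w_s},$$

which proves (3).

The binomial theorem gives $\binom{w+\lambda}{w}q^w(1-q)^\lambda\le1$ for $0<q<1$. Taking $q=1/(D+1)$ yields $\binom{w+\lambda}{w}\le(D+1)^we^{\lambda/D}$, and (4) follows. ∎

**Lemma 2:**

(a) If the schedule has degree $\Delta$, then $\Lambda\le\Delta W+N$.

(b) If it has dwell time $K\ge2$, then $\Lambda\le6W+3N$.

(c) If it has dwell time $K$, then $W\ge\frac12(T-2K)\min\{K,N-1\}$.

*Proof:* (a) The function $\tau(\cdot,t-1)$ takes at least $L_{t-1}+1$ values. Since $G_t$ is connected, at least $L_{t-1}$ of its edges join robots with different values. On each such edge, the robot with the smaller value has a delivery in step $t$. Hence $L_{t-1}\le\Delta d_t$. Sum over $t$ and use $L_T\le N$.

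(b) Suppose $G_t=G_{t+1}$. For each value $s$ of $\tau(\cdot,t-1)$, choose an edge $uu'$ of $G_t$ with $\tau(u,t-1)=s\ne\tau(u',t-1)$. Then $\tau(u',t)\ge s$.

If equality holds, $s$ is delivered to $u'$ in step $t$. Otherwise $u\ne j$ and $\tau(u,t+1)>s$, so a delivery overwrites $s$ at $u$ in step $t$ or $t+1$.

Each delivery writes one value and overwrites one value. Therefore $L_{t-1}+1\le2(d_t+d_{t+1})$. Since $L_t\le L_{t-1}+1$, both $L_{t-1}$ and $L_t$ are at most $2(d_t+d_{t+1})$. For a run of steps $a,\dots,b$ with $b>a$, this gives

$$\sum_{t=a}^bL_{t-1}\le\sum_{t=a}^{b-1}2(d_t+d_{t+1})+2(d_{b-1}+d_b)\le6\sum_{t=a}^bd_t .$$

At most two runs have length one. Together with $L_T$, they contribute at most $3N$.

(c) Consider a run of steps $t_0+1,\dots,t_0+h$. For $t_0\le s\le t\le t_0+h$, the set $A_s(t)$ is the ball of radius $t-s$ about $j$. A robot at distance $\delta\in[1,h]$ from $j$ thus has at least $h-\delta+1$ deliveries during the run.

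The $i$-th nearest other robot has $\delta\le i$. With $n=\min\{h,N-1\}$, the run contains at least $\sum_{i=1}^n(h-i+1)\ge nh/2$ deliveries. The runs with $h\ge K$ cover at least $T-2K$ steps. ∎

**Theorem 1 (guaranteed throughput):** Under every schedule of degree $\Delta$, every robot $v$ satisfies

$$r_v\ge\frac{\ln N}{1+\ln(\Delta+1)}.$$

Under every schedule of dwell time $K\ge2$, of any degree, every robot $v$ satisfies

$$r_v\ge\max\Big\{\tfrac13\ln N,\ \tfrac12\min\{K,N-1\}\Big\}.$$

*Proof:* Reverse the first $T$ steps and take $j=v$. Reversal preserves the degree and the dwell time, and $W=\mathrm{In}_v(T)$ by Proposition 2.

For the first bound, combine Lemma 2(a) with (4) for $D=\Delta$. For the second, use Lemma 2(c), and combine Lemma 2(b) with (4) for $D=6$, noting that $1+\ln7<3$. In each case, divide by $T$ and let $T\to\infty$. ∎

**Remark (1):** The argument applies to each individual sequence of graphs. It therefore also covers topologies that depend on the robots' motion or observations.

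### B. Proof for the schedule of lines

Consider a block $[y,y+P]$. A *passage* is a journey from $(g,a)$ to $(g',b)$ whose intermediate positions lie in the core. Reflection about the midpoint of the block preserves the blocks inside it and their flipping times. The next two lemmas therefore also hold with the gates exchanged.

The first lemma shows that the smaller blocks give no speed-up to a journey that starts after a flip has ended.

**Lemma 3:** Let $t_0$ be a multiple of $P$. A passage with $a\ge t_0+K$ has $b\ge t_0+P-K$.

*Proof:* We may assume $b\le t_0+P-K$, so that the block is not flipped during the passage. We show that the position at time $t\in[a,b]$ is at most

$$\beta(t)=y+t-t_0 .$$

This holds at time $a$. It is preserved by waiting and by edges of the form $\{u,u+1\}$.

Any other move in step $t$ uses a chord of a smaller block, of length $P'$. Then $t'-K<t\le t'+K$ for a multiple $t'$ of $P'$. The point $M=\beta(t')$ is a multiple of $P'$, and

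$$\beta(t-1)<M+K,\qquad \beta(t)>M-K.$$

The smaller block lies on one side of $M$. If it lies to the right, both ends of the chord are at least $M+K$, so the passage cannot use the chord in step $t$. If it lies to the left, both ends are at most $M-K$, and the bound is preserved.

Hence $g'\le\beta(b)$, which is the claim. ∎

Fix a source $j$. Observation $s$ *crosses* the core from $g$ to $g'$ if there is a passage from $(g,a)$ to $(g',b)$ such that $g$ holds $s$ at time $a$ and $s$ is delivered to $g'$ in step $b$.

**Lemma 4:** At most $3\lceil T/P\rceil$ observations of $j$ cross the core from $g$ to $g'$ by time $T$.

*Proof:* At most one observation of $j$ is delivered to $g'$ per step. It suffices to show that $b$ is congruent to $K+1$, $-K$ or $-K+1$ modulo $P$. Let $t_0$ be the multiple of $P$ with $t_0-K\le a<t_0+P-K$.

*Case 1: $a<t_0+K$.* During the at most $2K$ steps $a+1,\dots,t_0+K$, the graph is a fixed line. In this line the gates are at distance $P-2K>2K$, so $b>t_0+K$.

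Another journey waits at $g$, takes the chord to $g'-1$ in step $t_0+K$, and moves to $g'$ in the next step. Thus $\tau(g',t_0+K+1)\ge s$, and $s$ cannot be delivered to $g'$ later. Hence $b=t_0+K+1$.

*Case 2: $a\ge t_0+K$.* Lemma 3 gives $b\ge t_0+P-K$. Another journey waits at $g$, moves to $g+1$ in step $t_0+P-K$, and takes the chord to $g'$ in the next step. As in Case 1, this gives $b\le t_0+P-K+1$. ∎

**Theorem 2 (low throughput at all robots):** For every $K\ge1$, the schedule of lines is periodic, has degree 2 and dwell time $K$, and satisfies

$$\limsup_{T\to\infty}\frac{\mathrm{In}_v(T)}{T}\le115K+1242\log_3N\qquad\text{for every robot }v.$$

*Proof:* The degree and dwell time were checked in Section III-A. Fix a source $j$, and let $H$ be the union of all the graphs $G_t$. For each level $\ell$, with $P=P_\ell$, we construct a set of $O(P)$ robots that few observations of $j$ can leave.

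*Step (1): Cells.* Deleting the level-$\ell$ cores from $0,\dots,N-1$ leaves intervals, which we call *gaps*. Each gap has at most $4P$ robots and contains at most one multiple of $3P$.

An edge of $H$ between two different gaps must be a chord of a block of higher level. Its ends are within $K+1$ of the two endpoints of that block, which are multiples of $3P$. It therefore joins the gaps containing those endpoints. Distinct blocks share no endpoint, so each gap is joined to at most one other gap.

Call a connected component of $H$ minus the level-$\ell$ cores a *cell*. Each cell has at most two gaps and is adjacent to at most four of these cores.

*Step (2): The set $U_\ell$.* If $j$ lies in a cell, let $U$ be that cell. If $j$ lies in a level-$\ell$ core, let $U$ be that core together with its at most two adjacent cells. Form $U_\ell$ by adding to $U$ all other level-$\ell$ cores adjacent to it.

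At most six cores are added, so $|U_\ell|\le16P+7P=23P$. Every neighbor of $U$ in $H$ lies in $U_\ell$.

*Step (3): Few observations leave $U_\ell$.* Suppose observation $s$ is first held outside $U_\ell$ at time $b\le T$, by a robot $z$. Then $s$ is delivered to $z$ in step $b$. Tracing (2) backward gives a journey from $(j,s)$ to $(z,b)$ along which $s$ is held. This journey stays in $U_\ell$ before time $b$.

Its last move must leave one of the added cores, so $z$ is a gate of that core. The journey began outside this core and did not visit $z$ earlier. It therefore last entered the core through the other gate, and $s$ crosses the core toward $z$.

Each added core has at most one gate outside $U_\ell$. By Lemma 4, at most $18\lceil T/P_\ell\rceil$ observations leave $U_\ell$ by time $T$.

*Step (4): Summing over levels.* Let $m$ be the least index with $P_m\ge N$. Then $m\le\log_3N$ and $U_m=V$.

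For each observation $s<T$, take the least $\ell\le m$ such that $s$ stays in $U_\ell$ up to time $T$. It is delivered at most $23P_\ell$ times. If $\ell\ge1$, it has left $U_{\ell-1}$. Hence

$$\mathrm{Out}_j(T)\le23P_0T+\sum_{\ell=1}^m23P_\ell\cdot18\Big\lceil\frac{T}{P_{\ell-1}}\Big\rceil\le115KT+1242\,m\,(T+N).$$

Finally, the schedule has period $P_m$, and $G_{T+1-t}=G_t$ whenever $P_m$ divides $T$. For such $T$, Proposition 2 gives $\mathrm{In}_j(T)=\mathrm{Out}_j(T)$. Since $\mathrm{In}_j$ is nondecreasing and $j$ was arbitrary, the theorem follows. ∎

### C. Proof for the schedule of shells

**Theorem 3 (low throughput at a given robot):** For $\Delta\ge5$ and every robot $j$, there is a periodic schedule of degree $\Delta$ with

$$r_j\le\Big\lceil\frac{\ln N}{\ln(\Delta-3)}\Big\rceil .$$

*Proof:* Run the schedule of shells with source $j$. For all integers $t$, define

$$f_0(t)=\max\{t,-1\},\qquad f_\ell(t)=f_{\ell-1}\big(n_\ell\lfloor t/n_\ell\rfloor-1\big).$$

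Each $f_\ell$ is nondecreasing, depends only on $\lfloor t/n_\ell\rfloor$, and equals $-1$ for $t<0$. We claim that every robot $u$ of shell $\ell\ge1$ satisfies

$$\tau(u,t)=f_{\ell-1}(\eta(u,t)-1)\qquad(t\ge0). \tag{5}$$

In particular, (5) says that the outlet of shell $\ell$ holds $f_\ell(t)$.

Both sides of (5) equal $-1$ at time 0. Assume (5) at time $t-1$, and consider the groups and hubs of step $t$. At time $t-1$:

- the robots of one group hold equal values;
- each hub holds a smallest value in its shell;
- no value in shell $\ell$ exceeds $f_{\ell-1}(t-1)$, the value of the preceding outlet.

Hence only hubs can have a neighbor with a larger value, and the hub of shell $\ell$ takes the value $f_{\ell-1}(t-1)$. This proves (5) at time $t$.

The same argument shows that each shell has at most one delivery per step, so $\mathrm{Out}_j(T)\le kT$. Now reverse one period and repeat it. By Proposition 2, the resulting schedule has $\mathrm{In}_j(T)\le kT$ at every multiple $T$ of the period. ∎

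**Corollary 1:** With absolute implied constants, for all $2\le\Delta\le N-1$,

$$R(N,\Delta,K)=\begin{cases}\Theta(\log N/\log\Delta), & K=1,\\[2pt] \Theta(\min\{N,\ K+\log N\}), & K\ge2.\end{cases}$$

If $\Delta\to\infty$ and $\ln\Delta=o(\ln N)$, then $R(N,\Delta,1)=(1+o(1))\ln N/\ln\Delta$.

*Proof:* Theorem 1 gives the lower bounds. For $K=1$ and $\Delta\ge5$, Theorem 3 gives the upper bound. In the remaining cases, use Theorem 2 and the trivial bound $r_v\le N-1$. ∎

**Remark (2):** When $K\ge2$, or when $\Delta$ is bounded, Theorem 2 attains the worst-case order at all robots simultaneously. For $K=1$ and growing $\Delta$, we have shown that the order $\log N/\log\Delta$ is attained at one prescribed robot. We do not settle whether all robots can be held to that order at once.

### D. Proof for the filter

Define the *learning rate* of robot $v$ by

$$e_v=\liminf_{T\to\infty}-\frac1T\ln\big(1-\pi^v_T(x^*)\big).$$

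**Theorem 4 (learning rate):** Assume the sensor model of Section II-A, including (1). Let the schedule be fixed independently of the observations. Then, almost surely, every robot satisfies $\pi^v_T(x^*)\to1$ and

$$\kappa_1(1+r_v)\le e_v\le\kappa_2(1+r_v).$$

*Proof:* By time $T$, robot $v$ has used $M_T=T+1+\mathrm{In}_v(T)$ distinct observations, and the schedule alone determines which ones. Fix $x\ne x^*$. Up to a constant, $\ln(\pi^v_T(x^*)/\pi^v_T(x))$ is a sum of $M_T\le N(T+1)$ independent, uniformly bounded terms with means in $[\kappa_1,\kappa_2]$.

By Hoeffding's inequality, the probability that this sum deviates from its mean by more than $T^{2/3}$ is summable in $T$. Since $X$ is finite, the Borel–Cantelli lemma gives, almost surely and for all $x\ne x^*$,

$$\kappa_1M_T-o(T)\le\ln\frac{\pi^v_T(x^*)}{\pi^v_T(x)}\le\kappa_2M_T+o(T).$$

Thus $\pi^v_T(x^*)\to1$. Summing $\pi^v_T(x)$ over $x\ne x^*$ shows that $-\ln(1-\pi^v_T(x^*))$ obeys the same two bounds. Divide by $T$ and take the lower limit. ∎

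**Remark (3):** For fixed $\kappa_1$ and $\kappa_2$, the learning rate is $\Theta(N)$ on every fixed connected graph. Under the schedule of lines with bounded $K$, it is $\Theta(\log N)$ at every robot.

## V. EXAMPLES

### A. One Flipping Block

Take $N=11$ and $K=1$. The only block is $[5,10]$, with gates 6 and 9. Robots 7 and 8 exchange places in the steps congruent to 0 or 1 modulo 5. Table I follows the observations of robot 6. Robot 9 never receives observations 2 and 4, and its deliveries occur in the three residue classes found in Lemma 4.

**TABLE I.** Timestamps $\tau_6(v,t)$

| $t$ | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|
| Flipped in step $t$ | no | yes | yes | no | no | no |
| Robot 7 | 3 | 3 | 4 | 6 | 7 | 8 |
| Robot 8 | 2 | 4 | 5 | 5 | 6 | 7 |
| Robot 9 | 1 | 3 | 3 | 5 | 5 | 6 |

### B. A Large Team

The constants in Theorem 2 are not optimized, but Theorems 1 and 3 are numerically close. For $N=1000$ and $\Delta=13$, they give $1.89\le R(N,\Delta,1)\le3$. On any fixed connected graph, the same robots receive 999 new observations per step.

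## VI. CONCLUSION

We determined the order of the worst-case throughput of LEO on undirected networks that are connected at every step, for every degree bound and dwell time. With bounded degree, connectivity guarantees on the order of $\log N$ new observations per robot per step. Reordering a line holds every robot to that order. Large degrees lower the guarantee only if a graph may last for a single step. For a static target on a finite set and uniformly informative sensors, the filter remains consistent, but its learning rate can fall from linear in the team size to these worst-case orders.

## REFERENCES

[1] "Distributed Bayesian filter in multi-robot network by using local-exchange-of-observation strategy," manuscript.

[2] C. Liu, S. E. Li, and J. K. Hedrick, "Measurement dissemination-based distributed Bayesian filter using the latest-in-and-full-out exchange protocol for networked unmanned vehicles," *IEEE Trans. Ind. Electron.*, 2017.

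[3] C. Liu, S. E. Li, D. Yang, and J. K. Hedrick, "Distributed Bayesian filter using measurement dissemination for multiple unmanned ground vehicles with dynamically changing interaction topologies," *J. Dyn. Syst. Meas. Control*, 2018.

[4] R. D. Yates, "The age of gossip in networks," arXiv:2102.02893.

[5] T. J. Maranzatto and M. Michelen, "Age of gossip from connective properties via first passage percolation," arXiv:2409.12710.

[6] F. Kuhn, N. Lynch, and R. Oshman, "Distributed computation in dynamic networks," in *Proc. STOC*, 2010.

[7] O. Michail, I. Chatzigiannakis, and P. G. Spirakis, "Causality, influence, and computation in possibly disconnected dynamic networks," arXiv:1206.1290.

[8] Y. Léo, C. Crespelle, and E. Fleury, "Non-altering time scales for aggregation of dynamic networks into series of graphs," arXiv:1805.06188.

[9] J. L. Bentley and J. B. Saxe, "Decomposable searching problems I: Static-to-dynamic transformation," *J. Algorithms*, vol. 1, 1980.

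[10] C. Avin, M. Koucký, and Z. Lotker, "How to explore a fast-changing world," in *Proc. ICALP*, 2008.
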